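# Efficient single-index regression for group testing data with groups of unbounded size and vanishing prevalence

Claude

*Autonomous unpublished manuscript*

## Summary

We study the single-index model when individuals are pooled at random and each group is tested once, without error. Group sizes may be unequal and unbounded, and the prevalence may tend to zero. The covariates are bounded, with a density of bounded variation. The probability curve is nonconstant, has a Hölder-continuous derivative, is of the same order as the prevalence and stays away from one. Under one explicit condition on the group sizes, we construct estimators of the index and of the kernel-smoothed link that are asymptotically normal and attain the local asymptotic minimax bound. The link result is pointwise and also needs a locally Lipschitz, positive index density. If the group sizes are comparable, or at most of the order of the reciprocal prevalence, our condition is necessary even for consistent estimation of the index. At equal bias, the link estimator has smaller asymptotic variance than that of Delaigle, Hall and Wishart, by a factor that can be arbitrarily large.

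*Some key words:* Bandwidth; Local asymptotic normality; One-step estimator; Over-pooling; Rare disease; Single-index model.

## 1. Introduction

In group testing (Dorfman, 1943), specimens from $N$ individuals are combined into $J$ groups of sizes $n_1,\ldots,n_J$. Let $Y_{ij}$ be the binary status of member $i$ of group $j$, and $X_{ij}\in\mathbb R^d$ that member's covariate. We see all the covariates, but of the statuses only
$$Z_j=1-\max_{i\le n_j}Y_{ij}\qquad(j=1,\ldots,J).$$
The aim is to estimate $p(x)=\mathrm{pr}(Y_{ij}=1\mid X_{ij}=x)$.

Parametric methods were given by Vansteelandt et al. (2000) and Xie (2001), and univariate nonparametric methods by Delaigle & Meister (2011) and Wang et al. (2013). Delaigle & Hall (2012) allowed growing groups and vanishing prevalence. They mainly treated groups formed from similar covariate values, and also gave the variance of the Delaigle–Meister estimator under random pooling.

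For the single-index model, Delaigle et al. (2014, Theorem 2) proved asymptotic normality of estimators of the index, the prevalence and the link, with a data-driven bandwidth. They took the prevalence to be fixed and the group sizes to be bounded. They also required more than two derivatives of the link and of the covariate density, and confined the search for the index to a shrinking neighbourhood of its true value. Their method regresses $Z_j$ on one member's covariate at a time. Wang et al. (2014) analysed a profile likelihood estimator of the index, again for groups of bounded size, allowing imperfect tests and retesting.

Pooling is most attractive when the condition is rare and the groups are large, and these single-index results do not cover that case. We treat it under the assumptions in §3·1, which ask for a Hölder-continuous first derivative of the link and a density of bounded variation.

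Theorem 1 gives the joint normal limit of our estimators, from bounded groups through to groups so large that almost all test positive. Theorem 2 shows that the estimators of the index and of the smoothed link are efficient. Efficiency for the link improves on Delaigle et al. (2014) even in their own setting. Theorem 3 shows that, for two broad classes of designs, our estimator of the index is efficient whenever consistent estimation is possible at all.

Several ingredients are borrowed. The form of the score for the index is familiar from Klein & Spady (1993). For bounded groups it underlies the method of Wang et al. (2014), and we do not claim the information matrix for that case as new. Our pilot is a multiscale minimum distance estimator in the spirit of Nemirovskii (1985) and Grasmair et al. (2018). We correct it by one step with sample splitting, as in Schick (1986); Horowitz & Mammen (2004) used a related local step in additive models.

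## 2. Methodology

### 2·1. *Model and information*

The pairs $(X_{ij},Y_{ij})$ are independent and identically distributed. Let $X$ be a generic covariate, with distribution $F$ and density $f$. Write $Fa=E\{a(X)\}$, and let $\|a\|_k$ be the $L^k(F)$ norm. Following the scaling of Delaigle & Hall (2012), we take
$$m(x)=1-p(x)=g(\beta_0^{\rm T}x),\qquad g=1-\delta\pi,\qquad E\{\pi(T)\}=1,\qquad T=\beta_0^{\rm T}X,$$
where $\beta_0$ is a unit vector. The unknowns $f$, $\pi$ and $\beta_0$ are fixed. The unknown prevalence $\delta=1-q$ and the group sizes may depend on $N$. Put
$$w_j=\frac{q^{n_j}}{1-q^{n_j}},\qquad A=\sum_jn_jw_j,\qquad M=\sum_jn_j^2w_j,\qquad \nu=\delta^2A,\qquad n_*=\max_jn_j .$$
The quantity $\nu$ will be the effective sample size.

Given the covariates, $Z_j$ is Bernoulli with mean $W_j=\prod_im(X_{ij})$. The score for perturbing $m$ in the direction $a$ is
$$S(a)=\sum_j\frac{Z_j-W_j}{1-W_j}B_j(a),\qquad B_j(a)=\sum_i\frac{a(X_{ij})}{m(X_{ij})}.$$
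With $W_j^-=\prod_{i\ge2}m(X_{ij})$ and $q_r=Fm^r$, define
$$\iota(s)=\sum_jn_jE\left[\frac{W_j^-}{g(s)\{1-g(s)W_j^-\}}\right]=\sum_jn_j\sum_{r\ge1}g(s)^{r-2}q_r^{n_j-1},\tag{1}$$
$$b_0=g'(T)\{X-E(X\mid T)\},\qquad \mathcal I=E\{\iota(T)b_0b_0^{\rm T}\}.$$

We estimate $q$, as Delaigle & Meister (2011) did, by the root $\hat q$ of
$$G(y)=\sum_jn_j\frac{Z_j-y^{n_j}}{1-y^{n_j}}.$$

### 2·2. *Pilot estimator*

Order the groups by size and allocate them alternately to two halves. In this subsection we use only the first half. Let $\check F$ be the empirical distribution of its covariates and $\check q$ its version of $\hat q$, and put
$$c_j=\frac{Z_j-\check q^{n_j}}{1-\check q^{n_j}},\qquad\check A=\sum_jn_jc_j^2,\qquad\check\delta=1-\check q,\qquad\check\nu=\check\delta^2\check A,\qquad\Lambda=\log\check\nu .$$
For a set $H$, we estimate $\mathrm{cov}_F(m,1_H)$ by
$$\Gamma(H)=\check q\check A^{-1}\sum_jc_j\sum_i1_H(X_{ij}).$$

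Let $\mathcal H$ consist of the intersections of two half-spaces $\{\alpha^{\rm T}x\le s\}$ whose coefficients are multiples of $1/\check\nu$ in $[-2,2]$. The pilot $\check m(x)=\check g(\check\beta^{\rm T}x)$ is a measurable minimiser of
$$\max_{H\in\mathcal H}\frac{|\Gamma(H)-\mathrm{cov}_{\check F}(m^\dagger,1_H)|}{\{\check F(H)+1/\check\nu\}^{1/2}}\tag{2}$$
over functions $m^\dagger(x)=\gamma(\beta^{\rm T}x)$ with $\check Fm^\dagger=\check q$. Here $\beta$ is any unit vector with nonnegative first coordinate, and $\gamma$ maps $[-1,1]$ into $[1/\Lambda,1-\check\delta/\Lambda]$ with Lipschitz constant at most $\Lambda\check\delta$. For given $\beta$ this is a linear programme. We extend $\check g$ by constants outside $[-1,1]$.

Let $\dot g(s)=\{\check g(s+\tau)-\check g(s)\}/\tau$, where $\tau=\check\nu^{-1/6}$. Let $\check\mu$ be the regressogram of $X$ on $\check T=\check\beta^{\rm T}X$, with $k=\lceil\check\nu^{2/5}\rceil$ equal cells in $[-1,1]$ and value zero on empty cells. Put
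$$\check b=\dot g(\check T)\check P\{X-\check\mu(\check T)\},\qquad\check P=I-\check\beta\check\beta^{\rm T}.$$

### 2·3. *Estimators of the index and the link*

With sums now over the second half, and $\check W_j=\prod_i\check m(X_{ij})$, define
$$U(b)=\sum_j\frac{Z_j-\check W_j}{1-\check W_j}\sum_i\frac{b(X_{ij})-\check Fb}{\check m(X_{ij})},\qquad D(b)=\sum_j\frac{Z_j}{1-\check W_j}\sum_i\frac{b(X_{ij})}{\check m(X_{ij})^2}.$$
For a kernel $K$, let $K_h(s)=K(s/h)/h$ and $b_h=K_h(t-\check T)$. Our one-step estimators are
$$\hat\beta_2=\check\beta+D(\check b\check b^{\rm T})^+U(\check b),\qquad\hat g_2(t\mid h)=(K_h*\check g)(t)+U(b_h)/D(b_h),$$
where $+$ denotes the Moore–Penrose inverse.

Interchanging the halves gives $\hat\beta_1$ and $\hat g_1$. We take $\hat g=(\hat g_1+\hat g_2)/2$, and let $\hat\beta$ be $\hat\beta_1+\hat\beta_2$ scaled to unit length. Undefined quantities may be given arbitrary values.

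Two features matter for large groups. The centring in $U$ stops errors in the overall level of $\check m$ from accumulating within a group. The use of $Z_j$ rather than $\check W_j$ in the numerator of $D$ adjusts the step to the number of negative groups actually seen, which may diverge arbitrarily slowly.

## 3. Asymptotic properties

### 3·1. *Asymptotic normality*

Let $f_\beta$ be the density of $\beta^{\rm T}X$, and write $f_0=f_{\beta_0}$. We use the following conditions.

(C1) $f$ vanishes outside the unit ball, and $\int|f(x+z)-f(x)|\,dx\le C\|z\|$ for all $z$.

(C2) On $[-1,1]$, $\pi$ is strictly positive and has a derivative that is Hölder continuous, with some exponent $\eta\in(0,1]$. Also, $\sup_N\delta\max\pi<1$.

(C3) The first coordinate of $\beta_0$ is positive, and $f(x)$ and $|\pi'(\beta_0^{\rm T}x)|$ are bounded away from zero on some ball.

(C4) $\nu\to\infty$ and $n_*^2/M\to0$.

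(C5) $f_0(t)>0$, and $f_\beta$ is Lipschitz on a neighbourhood of $t$, uniformly for $\beta$ near $\beta_0$. The kernel is compactly supported and twice continuously differentiable, with $\int K=1$. The bandwidth satisfies $\nu^{\epsilon-1/2}\le h\le\nu^{-\epsilon}$ for some $\epsilon>0$.

Condition (C1) covers uniform distributions on convex bodies as well as smooth densities. Condition (C4) holds for bounded groups and fixed prevalence. Put
$$g_h=K_h*g,\qquad a_0=K_h(t-T)-E\{K_h(t-T)\},\qquad\sigma^2=\frac{R(K)}{h\,\iota(t)f_0(t)},\qquad R(K)=\int K^2 .$$

**Theorem 1.** *Assume (C1)–(C4).*

*(i) The $d-1$ nonzero eigenvalues of $\mathcal I$ are of exact order $\nu$, and*
$$\hat\beta-\beta_0=\mathcal I^+S(b_0)+o_p(\nu^{-1/2}).$$

*(ii) If (C5) also holds, then $\sigma^2\asymp\delta^2/(\nu h)$. For any $\hat h$ computed from the data such that $\hat h/h\to1$ in probability,*
$$\hat g(t\mid\hat h)-g_{\hat h}(t)=S(a_0)/\{\iota(t)f_0(t)\}+o_p(\sigma).$$

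*(iii) The quantities $\mathcal I^{1/2}(\hat\beta-\beta_0)$, $M^{1/2}(\hat q-q)/q$ and, under (C5), $\{\hat g(t\mid\hat h)-g_{\hat h}(t)\}/\sigma$ converge jointly to independent variables. Their limit laws are ${\rm N}(0,I-\beta_0\beta_0^{\rm T})$, ${\rm N}(0,1)$ and ${\rm N}(0,1)$.*

When $d=1$ the statements about the index are void, and the theorem concerns univariate nonparametric regression. All proofs are in the Appendix.

### 3·2. *Efficiency*

Call a loss function regular if it is nonnegative, bounded, continuous and symmetric, with convex sublevel sets.

**Theorem 2.** *Assume (C1)–(C5). There are local submodels $(\beta_\theta,g_\theta)$, indexed by $\theta=(\theta_1,\theta_2)\in\beta_0^\perp\times\mathbb R$, that equal $(\beta_0,g)$ at $\theta=0$ and all have covariate density $f$ and prevalence $\delta$, with the following property. For any estimators $\tilde\beta$ and $\tilde g$, and any regular loss $\ell$,*
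$$\lim_{C\to\infty}\liminf_{N\to\infty}\sup_{\|\theta\|\le C}E_\theta\,\ell\left[\mathcal I^{1/2}(\tilde\beta-\beta_\theta),\ \frac{\tilde g-(K_h*g_\theta)(t)}{\sigma}\right]\ge E\,\ell(\mathcal Z),$$
*where $\mathcal Z$ is standard normal on $\beta_0^\perp\times\mathbb R$. Equality holds for $\hat\beta$ and $\hat g(t\mid h)$. For the index alone, the result holds with $\theta_2=0$ and without (C5).*

The functions $(g_\theta-g)/\delta$ and their first two derivatives are bounded if $\theta_2=0$, or if $\nu h^5$ is bounded away from zero. For the link, the theorem says that $\sigma^2$ cannot be reduced while the smoothing bias $g_h-g$ is kept.

Consider now fixed prevalence and bounded groups. By the Cauchy–Schwarz inequality, the smallest asymptotic variance that any choice of weights gives in Theorems 1 and 2 of Delaigle et al. (2014), for local constant or local linear fitting, is
$$\frac{R(K)}{h\,\iota_0(t)f_0(t)},\qquad\iota_0(t)=\sum_j\frac{n_jq^{n_j-1}}{g(t)\{1-g(t)q^{n_j-1}\}}.$$
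This is (1) with $W_j^-$ replaced by its mean. The function $y/\{1-g(t)y\}$ is strictly convex, so $\liminf\iota(t)/\iota_0(t)>1$ whenever a nonvanishing fraction of the groups have at least two members.

For groups of size two,
$$\lim_{\delta\to0}\frac{\iota(t)}{\iota_0(t)}=E\left\{\frac{\pi(t)+1}{\pi(t)+\pi(T)}\right\}.$$
This is at least $1/(4\varepsilon)$ if $\pi(t)\le\varepsilon$ and $\mathrm{pr}\{\pi(T)\le\varepsilon\}\ge1/2$. The gain is therefore unbounded over models with fixed prevalence and groups of size two.

### 3·3. *Necessity of the condition on group sizes*

**Theorem 3.** *Assume (C1)–(C3) and $d\ge2$. Suppose that $n_*\delta=O(1)$ or $n_*/\min_jn_j=O(1)$, and that (C4) fails. Then there is a fixed pair $(\beta_1,\pi_1)$ satisfying (C1)–(C3), with the same prevalence and $\beta_1\ne\beta_0$, such that no estimator of the index is consistent at both $(\beta_0,\pi)$ and $(\beta_1,\pi_1)$. If $\nu$ does not diverge, this conclusion holds for any group sizes.*

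When $n_*\delta=O(1)$ we have $\nu\asymp J\delta$, and (C4) reduces to $J\delta\to\infty$. The optimal rate for the index is then $(J\delta)^{-1/2}$, whatever the group sizes.

For fixed prevalence and a common size $n$, we have $\nu\asymp Nq^n$, and (C4) reduces to $Jq^n\to\infty$. Thus $\hat\beta$ is efficient as soon as the expected number of negative groups diverges, and otherwise no estimator is consistent.

Our results have limits. They assume perfect tests and a strictly positive $\pi$, they are pointwise in $t$, and they make no efficiency claim for $\hat q$. They concern the estimators of §2, whose finite-sample behaviour we have not studied, rather than the cross-validation estimator of Delaigle et al. (2014).

## 4. Choosing the bandwidth

Suppose that $\pi$ is twice continuously differentiable with $\pi''(t)\ne0$, and that $K$ is symmetric with $\kappa=\int s^2K(s)\,ds\ne0$. Then $g_h(t)-g(t)\sim\kappa h^2g''(t)/2$, as for local linear fitting. The asymptotic mean squared error is minimised by
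$$h_0=\left\{\frac{R(K)}{\kappa^2g''(t)^2\iota(t)f_0(t)}\right\}^{1/5}\asymp\nu^{-1/5}.$$
Put $h_1=\check\nu^{-1/7}$. Define $\hat h$ by replacing $g''(t)$ by $(K_{h_1}*\check g)''(t)$, and $\iota(t)f_0(t)$ by $2D(b_{h_1})$.

**Corollary 1.** *Under these assumptions and (C1)–(C5) with $h=h_0$, we have $\hat h/h_0\to1$ in probability, and $\{\hat g(t\mid\hat h)-g(t)-\kappa h_0^2g''(t)/2\}/\sigma$ is asymptotically ${\rm N}(0,1)$.*

## A. Technical arguments

### A·1. *Preliminary lemmas*

Positive constants $C$ and $c$ do not depend on $N$. Conditions (C1)–(C4) hold throughout, except in the proof of Theorem 3.

For $0<y<1$, the arithmetic–geometric mean inequality gives $ny^{(n-1)/2}\le(1-y^n)/(1-y)$. Hence
$$\frac{ny^n}{1-y^n}\le\frac1{1-y},\qquad\frac{n^2y^n}{(1-y^n)^2}\le\frac1{(1-y)^2},\qquad n^2y^n\le\frac y{(1-y)^2}.\tag{A1}$$
From (A1) and the Cauchy–Schwarz inequality,
$$\nu\le J\delta,\qquad A\le M\le n_*A,\qquad M\le N/\delta,\qquad M^2\le AN/\delta^2.\tag{A2}$$
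With (C4), this gives $n_*=o(A)$ and $n_*\delta=o(N^{1/2})$. We often use $A^{-1/2}=\delta\nu^{-1/2}$ and, from (C2),
$$1-W_j\asymp1-q^{n_j}\asymp\min(1,n_j\delta).$$
For $0<\rho<1$, (A1) also gives
$$\sum_jn_j^2q^{n_j}\sum_{r\ge1}r\rho^{rn_j}\le\frac1{1-\rho}\sum_j\frac{n_jq^{n_j}}{1-\rho^{n_j}}.\tag{A3}$$

**Lemma 1.** *(a) We have $\iota\asymp A$ and $|\iota'|\le CA$ on $[-1,1]$. The matrix $\mathcal I$ has null space spanned by $\beta_0$, and its other eigenvalues are of exact order $\nu$.*

*(b) We have $E\{S(1)^2\}\le CM$. If $Fa=0$, then*
$$|E\{S(a)S(\tilde a)\}-F\{\iota(T)a\tilde a\}|\le CA\|F(a\mid T)\|_1\|\tilde a\|_1 .$$

*(c) The versions of $A$, $M$ and $\iota(s)$ for either half are $1/2+O(\nu^{-1})$ times those for the whole sample, uniformly in $s$.*

*Proof.* Let $\rho_0=\max g$, so that $1-\rho_0\asymp\delta$ and $q_r\le q\rho_0^{r-1}$. With $\rho=\rho_0$, the right side of (A3) is $O(A/\delta)$.

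The first form of (1) gives $\iota\asymp A$. The second form and (A3) bound $\iota'$. For a unit vector $\alpha\perp\beta_0$,
$$\alpha^{\rm T}\mathcal I\alpha\asymp\nu E\{\pi'(T)^2\mathrm{var}(\alpha^{\rm T}X\mid T)\}.$$
To bound this expectation below, restrict it to a cube inside the ball of (C3), with edges along $\alpha$ and $\beta_0$. This proves (a).

We have $E\{S(a)S(\tilde a)\}=\sum_jE\{W_jB_j(a)B_j(\tilde a)/(1-W_j)\}$, which gives the bound on $S(1)$. Expanding $W_j/(1-W_j)$ as a geometric series shows that the difference in (b) equals
$$\sum_jn_j(n_j-1)\sum_{r\ge0}q_{r+1}^{n_j-2}F(m^ra)F(m^r\tilde a).$$
If $Fa=0$, then $|F(m^ra)|\le Cr\delta\rho_0^r\|F(a\mid T)\|_1$. Now apply (A3).

Each quantity in (c) has the form $\sum_r\sum_j\varphi_r(n_j)$, where $\varphi_r$ is unimodal and $0\le\varphi_r(n)\le Cn^2\rho_0^{rn}$. An alternating sum over the ordered sizes is at most $2\max\varphi_r$ in absolute value. By (A1), the halves therefore differ by at most
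$$C\sum_r\frac{\rho_0^r}{(1-\rho_0^r)^2}\le C\delta^{-2}\sum_rr^{-2}=O(A/\nu).\qquad\square$$

In particular, each half satisfies (C4).

**Lemma 2.** *Let $a=a_N$ satisfy $Fa=0$, $A\|a\|_2^2=O(1)$ and $\|a\|_\infty=o(\delta)$. Then the summands $s_j$ of $S(a)$ satisfy $\sum_jE(s_j^4)\to0$. The log likelihood ratio of $m+a$ to $m$ is $S(a)-E\{S(a)^2\}/2+o_p(1)$.*

*Proof.* For $0\le z\le1$, compute $W_j$, $B_j=B_j(a)$ and $Q_j=\sum_i(a/m)^2(X_{ij})$ with $m+za$ in place of $m$. Weighting by $W_j/q^{n_j}$ makes the covariates independent with density $f(m+za)/q$. Under this density $a/(m+za)$ has mean zero. Hence
$$E\{W_j(B_j^4+Q_j^2)\}\le Cn_jq^{n_j}\|a\|_2^2(\|a\|_\infty^2+n_j\|a\|_2^2).$$

Divided by $(1-q^{n_j})^3$, this expression bounds $E(s_j^4)$ up to a constant. It also bounds the mean square of the second $z$-derivative of $\{W_j^{1/2},(1-W_j)^{1/2}\}$, because $\partial_zW_j=W_jB_j$ and $\partial_zB_j=-Q_j$. The sum of these bounds over $j$ is at most
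$$CA\|a\|_2^2(\delta^{-2}\|a\|_\infty^2+n_*\|a\|_2^2)\to0.$$

Let $1+\zeta_j$ be the square root of the $j$th likelihood ratio, and put $v^2=E\{S(a)^2\}=O(1)$. Taylor's theorem gives $\sum_jE(\zeta_j-s_j/2)^2\to0$, and $E(\zeta_j)=-E(\zeta_j^2)/2$. Therefore
$$\sum_j\zeta_j=S(a)/2-v^2/8+o_p(1),\qquad\sum_j\zeta_j^2=v^2/4+o_p(1),\qquad\max_j|\zeta_j|=o_p(1).$$
Expanding $2\sum_j\log(1+\zeta_j)$ completes the proof. $\square$

**Lemma 3.** *We have $\hat q-q=qG(q)/M+o_p(M^{-1/2})$. The variable $G(q)$ has variance $M$, and its summands are uniformly $o(M^{1/2})$. Moreover, in the first half, with $c_j^0=(Z_j-q^{n_j})/(1-q^{n_j})$,*
$$\check A/A\to1/2\ \text{in probability},\qquad\sum_jn_jc_jc_j^0=\check A\{1+O_p(\nu^{-1/2})\}.$$

*Proof.* The $c_j^0$ are independent, with mean zero and variance $w_j$. Also $n_j|c_j^0|\le n_*+\delta^{-1}=o(M^{1/2})$.

For $y=q(1+sM^{-1/2})$ with $s$ fixed, both $y^{n_j}/q^{n_j}$ and $(1-y^{n_j})/(1-q^{n_j})$ tend to one uniformly in $j$. So $G(y)-G(q)$ has mean $-\{s+o(1)\}M^{1/2}$ and variance $o(M)$. Since $G$ is monotone, the expansion of $\hat q$ follows.

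Next, $n_j(c_j^0)^2\le n_*+\delta^{-2}=o(A)$. By Chebyshev's inequality and Lemma 1(c), $\sum_jn_j(c_j^0)^2=\{1/2+o_p(1)\}A$ in the first half. With probability tending to one,
$$|c_j-c_j^0|\le C(1-Z_j)|\check q-q|\,n_jw_j/(1-q^{n_j}).$$
By (A1), it follows that $\sum_jn_j(c_j-c_j^0)^2=O_p\{A/(M\delta^2)\}=O_p(A/\nu)$. The Cauchy–Schwarz inequality gives both remaining claims. $\square$

### A·2. *Properties of the pilot*

From now on, $x\lesssim y$ means that $x\le\ell_Ny$ on events, determined by the first half, whose probability tends to one. Here $\ell_N=\nu^{o(1)}$ is deterministic and uniform in any indices involved.

Let $N_1$ be the number of individuals in the first half. By Lemma 1(c), (A2) holds up to constants with $N_1$ in place of $N$. Put $\Delta=m-\check m$ and $u=g-\check g$. The constraints on $\check g$ give $|\Delta|+|u|+|u'|\lesssim\delta$.

We use the Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorems 3.4 and 5.1). For a fixed class of sets of finite dimension, the uniform deviation of $\check F$ from $F$ is $O_p(N_1^{-1/2})$. With probability tending to one, the deviation on every set $H$ is also at most $C[\{F(H)\log N_1/N_1\}^{1/2}+\log N_1/N_1]$. So, over intersections of three half-spaces,
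$$\sup_H|(\check F-F)(H)|=O_p(N_1^{-1/2}),\qquad|(\check F-F)(H)|\lesssim\nu^{-1/2}\{F(H)+1/\nu\}^{1/2}.\tag{A4}$$

For a function $\chi$ on $[-1,1]$, let $\|\chi\|_V$ be its supremum norm plus its total variation. Then $\chi$ is a signed mixture of indicators of half-lines, with total mass at most $C\|\chi\|_V$.

If $\zeta$ is bounded and Lipschitz, then $\zeta f$ satisfies the integral bound in (C1). Integrating over hyperplanes shows that
$$\|f_\beta\|_V\le C,\qquad\|E\{\zeta(X)\mid\beta^{\rm T}X=\cdot\}f_\beta\|_V\le C,\tag{A5}$$
uniformly in $\beta$, for suitable versions of these functions.

**Lemma 4.** *(a) For all intersections $H$ of two half-spaces,*
$$|F(\Delta1_H)|\lesssim A^{-1/2}\{F(H)+1/\nu\}^{1/2}.\tag{A6}$$
*Also, $(F\check m)^n\lesssim q^n$ for $n\le n_*$.*

*(b) We have $\|\check\beta-\beta_0\|\lesssim\nu^{-1/2}$, and (A6) holds with $u(\check T)$ in place of $\Delta$. Moreover, $\|\Delta\|_2+\|u(\check T)\|_2\lesssim\delta\nu^{-1/3}$. Under (C5), $|u|\lesssim\delta\nu^{-1/3}$ on a neighbourhood of $t$.*

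*(c) We have $\|\check\mu(\check T)-F(X\mid\check T)\|_2\lesssim\nu^{-1/5}$ and $\|(\dot g-g')(\check T)\|_2\lesssim\delta\nu^{-c}$. Finally, $\|\check b-b_0\|_2=o_p(\delta)$.*

*Proof.* (a) Condition on the $Z_j$ of the first half. This fixes the $c_j$ and $\mathcal H$, and leaves the groups independent. Each $X_{ij}$ then has density $f\{1+c_j^0(m/q-1)\}$. Since $\sum_jn_jc_j=0$, Lemma 3 shows that the conditional mean of $\Gamma(H)$ is
$$\frac{\check q\sum_jn_jc_jc_j^0}{q\check A}\,\mathrm{cov}_F(m,1_H)=\mathrm{cov}_F(m,1_H)+O_p(\nu^{-1/2})\,\delta F(H).$$

In a negative group, $c_j=1$ and the members are independent, with density at most $Cf$. In a positive group, the joint law of the covariates has density $(1-W_j)/(1-q^{n_j})\le C$ with respect to the product law.

Under the product law, $V_j=n_j^{-1/2}\sum_i\{1_H(X_{ij})-F(H)\}$ satisfies $E(e^{\pm V_j})\le e^{F(H)}$. This implies $E|V_j|^r\le4\,r!\,F(H)$ for $r\ge2$. For a positive group we also have $|c_j|n_j^{1/2}\le1/\check\delta$, by (A1).

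Bernstein's inequality therefore applies to $\sum_jc_j\sum_i1_H(X_{ij})$, with variance parameter $C\check AF(H)$ and scale parameter $C/\check\delta$. The size of $\mathcal H$ is polynomial in $\check\nu$, so a union bound gives
$$|\Gamma(H)-\mathrm{cov}_F(m,1_H)|\lesssim A^{-1/2}\{F(H)+1/\nu\}^{1/2}\qquad(H\in\mathcal H).$$

Every candidate $m^\dagger$ is a constant plus a mixture of half-space indicators, with mass at most $2\Lambda\check\delta$. By (A4), the same bound therefore holds for $|\mathrm{cov}_{\check F}(m^\dagger,1_H)-\mathrm{cov}_F(m^\dagger,1_H)|$. Again by (A4), the denominator in (2) is within a factor $\nu^{o(1)}$ of $\{F(H)+1/\nu\}^{1/2}$.

Since $\check q-\check Fm=o_p(\delta)$, the function $m+\check q-\check Fm$ is a candidate with probability tending to one. Comparing it with the minimiser shows that $|\mathrm{cov}_F(\Delta,1_H)|$ obeys the bound in (A6) for $H\in\mathcal H$. In addition,
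$$F\Delta=q-\check q+(\check F-F)\check m=O_p(M^{-1/2}+\Lambda\delta N_1^{-1/2}).$$
This proves (A6) on $\mathcal H$. It also gives $n_*|F\Delta|=o_p(\log\nu)$, and hence the bound on $(F\check m)^n$.

By (A5), any intersection of two half-spaces differs from a member of $\mathcal H$ by a set of probability $O(1/\check\nu)$. So (A6) holds in general.

(b) It follows from (A6) that, for unit vectors $\alpha$,
$$|F\{\Delta\chi_1(\check T)\chi_2(\alpha^{\rm T}X)\}|\lesssim A^{-1/2}\|\chi_1\|_V\|\chi_2\|_V.\tag{A7}$$

Let the ball in (C3) have centre $x_0$ and radius $2r_0$. Let $\mathcal J$ be the interval with centre $\check\beta^{\rm T}x_0$ and radius $r_0$, on which $f_{\check\beta}\ge c$. For a Lipschitz function $\zeta=\chi_2(\alpha^{\rm T}X)$, put $b=\{\zeta-F(\zeta\mid\check T)\}1_{\mathcal J}(\check T)$. Then $F(b\check m)=0$, so (A5) and (A7) give
$$\big|F[\mathrm{cov}\{\zeta,\pi(T)\mid\check T\}1_{\mathcal J}(\check T)]\big|\lesssim\nu^{-1/2}.\tag{A8}$$

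Write $\beta_0=\check\beta\cos\vartheta+\alpha\sin\vartheta$, where $\alpha\perp\check\beta$ is a unit vector and $0\le\vartheta\le\pi$; only in this range does $\pi$ denote the usual constant. Consider the cube with centre $x_0$, side $r_0/d$, and edges along $\check\beta$ and $\alpha$. On each segment in the cube parallel to $\alpha$, $\check T$ is constant and $\pi(T)$ is monotone, with slope at least $c\sin\vartheta$ in absolute value.

With $\zeta=\pi(T)$, the left side of (A8) is therefore at least $c\sin^2\vartheta$. By the sign convention, $\check\beta\to\beta_0$ in probability.

For small $\vartheta$ and $\check T\in\mathcal J$, the value of $T$ lies within $2r_0$ of $\beta_0^{\rm T}x_0$. There $\pi'$ has constant sign and $|\pi'|\ge c$. So $\mathrm{cov}\{\alpha^{\rm T}X,\pi(T)\mid\check T\}$ has constant sign, and its absolute value is at least $c\sin\vartheta\,\mathrm{var}(\alpha^{\rm T}X\mid\check T)$. Using the same cube, (A8) with $\zeta=\alpha^{\rm T}X$ gives $\sin\vartheta\lesssim\nu^{-1/2}$.

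Consequently $|\Delta-u(\check T)|\lesssim A^{-1/2}$, and (A6) transfers to $u(\check T)$. Partition $[-1,1]$ into intervals of length of order $\nu^{-1/3}$. On an interval to which $\check T$ gives probability $P$, (A6) and $|u|+|u'|\lesssim\delta$ give
$$|u|\lesssim\delta\{\nu^{-1/3}+(\nu P)^{-1/2}\}.$$
Squaring, multiplying by $P$ and summing proves the $L^2$ bound.

Under (C5), weak convergence and the uniform Lipschitz bound give $f_{\check\beta}(t)\to f_0(t)$ in probability. So $P\ge c\nu^{-1/3}$ near $t$, which proves the local bound.

(c) Let $\mu_\beta(s)=E(X\mid\beta^{\rm T}X=s)$, and let $\bar\mu_\beta$ be the step function of population cell means. On a cell, let $\bar v$ and $\bar f$ be the Lebesgue averages of $\mu_\beta f_\beta$ and $f_\beta$. Then $\bar\mu_\beta=\bar v/\bar f$, and
$$\|\mu_\beta-\bar\mu_\beta\|f_\beta\le\|\mu_\beta f_\beta-\bar v\|+|f_\beta-\bar f|.$$
By (A5) and boundedness of $X$,
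$$\int\|\mu_\beta-\bar\mu_\beta\|^2f_\beta\le C/k,\quad\text{uniformly in }\beta.\tag{A9}$$
On a cell $H$ we have $F(H)(\bar\mu_{\check\beta}-\check\mu)=(F-\check F)\{(X-\check\mu)1_H\}$. So (A4) gives $F(H)\|\bar\mu_{\check\beta}-\check\mu\|^2\lesssim1/\nu$. The total squared error is $\lesssim1/k+k/\nu\lesssim\nu^{-2/5}$.

For $\dot g$, replace the weight $f_{\check\beta}(s)$ by $\min\{f_{\check\beta}(s),f_{\check\beta}(s+\tau)\}$. By (A5), this changes it by $O(\tau)$ in $L^1$. Hence
$$\|(\dot g-g')(\check T)\|_2^2\lesssim\delta^2(\tau+\tau^{2\eta}+\tau^{-2}\nu^{-2/3}).$$

Finally, for fixed $k$, $\bar\mu_\beta(\beta^{\rm T}X)\to\bar\mu_{\beta_0}(T)$ almost surely as $\beta\to\beta_0$. By (A9), $\mu_\beta(\beta^{\rm T}X)\to\mu_{\beta_0}(T)$ in $L^2$. Together these facts give $\|\check b-b_0\|_2=o_p(\delta)$. $\square$

### A·3. *Expansion of the estimating equations*

We now condition on the first half. Sums run over the second half, whose score and function (1) we denote by $S_2$ and $\iota_2$. We write $O_1(z)$ for a variable whose conditional mean absolute value is $\lesssim z$.

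Put $\rho=1-\check\delta/(2\Lambda)$. With probability tending to one, $m$ and $\check m$ take values in $[1/\Lambda,1-\check\delta/\Lambda]$. Hence
$$1-q^{n_j}\lesssim1-\rho^{n_j}\le1-\check W_j,\qquad\|\check g^r\|_V\lesssim\rho^r\quad(r\ge0),$$
and the right side of (A3) is $\lesssim A/\delta$. For $y\in[1/\Lambda,\rho]$, define
$$\psi(y)=\frac\xi y+\sum_jn_j\sum_{r\ge0}y^{r-1}\{F(m\check m^r)\}^{n_j-1},\qquad\xi=q^{-1}\sum_jn_j(Z_j-q^{n_j}).$$
Here $E(\xi^2)\le CM=o(A^2)$.

Both $F(m\check m^r)$ and $q_{r+1}$ are at most $q\rho^r$, and they differ by at most $r\rho^{r-1}\|\Delta\|_1$. So (A3) gives, uniformly in $y$ and $s$,
$$|\psi|\lesssim A+|\xi|,\qquad|\psi'|\lesssim(A+|\xi|)/\delta,\qquad|\psi\{g(s)\}-\iota_2(s)-\xi/g(s)|\lesssim A\nu^{-1/3}.\tag{A10}$$

**Lemma 5.** *Let $b$ be a bounded function determined by the first half. Then*
$$D(b)=F\{b\psi(\check m)m/\check m\}+O_1(A\nu^{-1/2}\|b\|_2).\tag{A11}$$
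*If also $|(\check F-F)b|\lesssim VN_1^{-1/2}$, then*
$$U(b)=S_2(b-Fb)+F\{b\Delta\psi(\check m)\}+O_1\{A^{1/2}\varepsilon(b)\},\tag{A12}$$
*where*
$$\varepsilon(b)=\{F(b^2|\Delta|)/\delta\}^{1/2}+\nu^{-1/6}\|b\|_2+\|F(b\mid\check T)\|_1+\nu^{-1/2}V.$$

*Proof. Step 1: the expansion of $D$.* Write $1/(1-\check W_j)=1+\sum_{r\ge1}\check W_j^r$.

Given the $Z_j$, the part of $D(b)$ arising from the term $1$ has mean $q^{-1}F(bm/\check m^2)\sum_jn_jZ_j$. Its conditional variance has expectation $\lesssim A\|b\|_2^2$.

The remaining part has mean $\sum_jn_j\sum_{r\ge1}F(bm\check m^{r-2})\{F(m\check m^r)\}^{n_j-1}$. Its variance is
$$\lesssim\|b\|_2^2\sum_j\frac{n_j^2q^{n_j}\rho^{2n_j}}{(1-\rho^{n_j})^2}\lesssim\frac{A\|b\|_2^2}\delta .$$
The two means add to the leading term in (A11), which proves it.

*Step 2: an exact decomposition.* Put $a=b-\check Fb$, $B_j=B_j(a)$ and $\check B_j=\sum_i(a/\check m)(X_{ij})$. Then
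$$U(b)=S_2(a)+D(a\Delta\check m/m)+R_1+R_2,$$
where
$$R_1=\sum_j\frac{(Z_j-W_j)(\check W_j-W_j)B_j}{(1-W_j)(1-\check W_j)},\qquad R_2=\sum_j\frac{W_jB_j-\check W_j\check B_j}{1-\check W_j}.$$
We have
$$|Fa|\lesssim VN_1^{-1/2},\qquad M(Fa)^2\lesssim AV^2/\nu,\qquad|\check Fb|\lesssim\varepsilon(b).$$
By Lemma 1(b), $S_2(a)-S_2(b-Fb)=S_2(1)Fa=O_1\{A^{1/2}\varepsilon(b)\}$.

By (A11), $D(a\Delta\check m/m)=F\{a\Delta\psi(\check m)\}+O_1\{A^{1/2}\varepsilon(b)\}$. By (A7) and (A10), $F\{\Delta\psi(\check m)\}=O_1(A^{1/2})$. So $a$ may be replaced by $b$ in that leading term.

*Step 3: fluctuations of $R_1$ and $R_2$.* Since $|W_j-\check W_j|\le\rho^{n_j-1}\sum_i|\Delta(X_{ij})|$, (A1) gives
$$\frac{|W_j-\check W_j|}{1-\check W_j}\lesssim\frac1{n_j\delta}\sum_i|\Delta(X_{ij})|\lesssim1.$$
Considering separately the cases $W_j\ge\check W_j$ and $W_j<\check W_j$, we also have
$$(W_jB_j-\check W_j\check B_j)^2\le2|W_j-\check W_j|(W_jB_j^2+\check W_j\check B_j^2)+2W_j\check W_j(B_j-\check B_j)^2.$$
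By (A3), the last term contributes $\lesssim A\|a\Delta\|_2^2/\delta$ to the variance of $R_2$.

Separating the first member of the group, and using independence and $(F\check m)^{n_j}\lesssim q^{n_j}$, we obtain
$$E\{|\Delta(X_{1j})|(W_jB_j^2+\check W_j\check B_j^2)\}\lesssim q^{n_j}\big[F(a^2|\Delta|)+\|\Delta\|_1\{n_j\|a\|_2^2+n_j^2(Fa)^2\}\big].$$
Since $R_1$ is a sum of independent centred terms, it follows that
$$E(R_1^2)+\mathrm{var}(R_2)\lesssim\frac{AF(a^2|\Delta|)}\delta+\nu^{-1/3}\{A\|a\|_2^2+M(Fa)^2\}\lesssim A\varepsilon(b)^2.$$

*Step 4: the mean of $R_2$.* A geometric expansion gives $E(R_2)=F\{a\phi(\check m)\}$, where
$$\phi(y)=\sum_jn_j\sum_{r\ge0}y^r\big[\{F(m\check m^r)\}^{n_j-1}-(F\check m^{r+1})^{n_j-1}\big].$$
By (A7), $|F(\Delta\check m^r)|\lesssim A^{-1/2}\rho^r$. So the square bracket is $\lesssim A^{-1/2}n_jq^{n_j}\rho^{r(n_j-1)}$ in absolute value. For $y\le\rho$ this gives
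$$|\phi|\lesssim A^{-1/2}M,\qquad|\phi'|\lesssim A^{1/2}/\delta.$$
The range of $\check m$ has length $\lesssim\delta$. Therefore
$$|E(R_2)|\lesssim A^{-1/2}M|Fa|+A^{1/2}\|F(a\mid\check T)\|_1\lesssim A^{1/2}\varepsilon(b),$$
where we used $M^2\le CAN_1/\delta^2$. $\square$

### A·4. *Proofs of Theorem 1 and Corollary 1*

*The index.* Apply Lemma 5 to each coordinate of $\check b$. We have $\|\check b\|_\infty\lesssim\delta$ and $\|F(\check b\mid\check T)\|_2\lesssim\delta\nu^{-1/5}$.

Each coordinate is a finite sum of terms $\chi(\check T)$ and $\chi(\check T)X_l$, where $X_l$ is a coordinate of $X$ and $\|\chi\|_V\lesssim\delta\nu^{2/5}$. By (A4) we may take $V=\delta\nu^{2/5}$, so the remainder in (A12) is $O_1(\nu^{2/5})$. Lemmas 1(b) and 4(c) give $S_2(\check b-F\check b)=S_2(b_0)+o_p(\nu^{1/2})$.

Put $v=\beta_0-\check\beta$, so that $v=\check Pv+O(\|v\|^2)$. Taylor expansion gives
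$$\Delta=\check b^{\rm T}v+\chi(\check T)+e,\qquad\chi=u+g'v^{\rm T}\check P\check\mu,$$
$$e=(g'-\dot g)(\check T)\,v^{\rm T}\check P\{X-\check\mu(\check T)\}+O(\delta\|v\|^{1+\eta}).$$
By Lemma 4, $\|\chi(\check T)\|_2\lesssim\delta\nu^{-1/3}$ and $\|e\|_2\lesssim\delta\nu^{-1/2-c}$. Conditioning on $\check T$ in the term involving $\chi$, we find
$$F\{\check b\Delta\psi(\check m)\}=F\{\check b\check b^{\rm T}\psi(\check m)\}v+O_1(\nu^{7/15}+\nu^{1/2-c}).$$

Write $\hat D=D(\check b\check b^{\rm T})$. By (A11), $\hat D=F\{\check b\check b^{\rm T}\psi(\check m)\}+O_1(\nu^{2/3})$. Hence
$$U(\check b)=S_2(b_0)+\hat Dv+o_p(\nu^{1/2}).$$

By (A10), $\xi=o_p(A)$ and Lemmas 1(c) and 4, we have $\hat D=\mathcal I/2+o_p(\nu)$. Also $\hat D\check\beta=0$. With probability tending to one, $\hat D$ therefore has rank $d-1$ and $\hat D^+\hat D=\check P$. Moreover, $\hat D^+=2\mathcal I^++o_p(1/\nu)$. Thus
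$$\hat\beta_2-\beta_0=2\mathcal I^+S_2(b_0)+o_p(\nu^{-1/2}).$$
Average this with the corresponding expansion of $\hat\beta_1$. The leading term is orthogonal to $\beta_0$, so scaling to unit length has a negligible effect. This proves (i).

*The link.* Let $L$ be a fixed, compactly supported, continuously differentiable function, and let $h'\in[h/2,2h]$. Put
$$b=L_{h'}(t-\check T),\qquad b^0=L_{h'}(t-T),\qquad\omega=\psi\{\check g(t)\}f_{\check\beta}(t).$$
By (A10) and Lemmas 1(c) and 4(b), $\omega=\iota(t)f_0(t)/2+o_p(A)$. We claim that, uniformly in $h'$,
$$U(b)-S_2(b^0-Fb^0)-\omega(L_{h'}*u)(t)=O_1\{\nu^{-c}(A/h)^{1/2}\},\tag{A13}$$
$$D(b)-\omega\int L=O_1(A\nu^{-c}),\qquad|(L_{h'}*u)(t)|\lesssim(Ah)^{-1/2}.\tag{A14}$$

In Lemma 5 take $V=1/h$. Then
$$\varepsilon(b)\lesssim\nu^{-1/6}h^{-1/2}+1+\nu^{-1/2}h^{-1}\lesssim\nu^{-c}h^{-1/2}.$$
Also, $\|b-b^0\|_2\lesssim\nu^{-1/2}h^{-3/2}\lesssim\nu^{-c}h^{-1/2}$. Replacing $\Delta$ by $u(\check T)$ in (A12) costs $O_1(A^{1/2})$, and
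$$F\{bu(\check T)\psi(\check m)\}=\omega(L_{h'}*u)(t)+F\{u(\check T)\chi(\check T)\},$$
where $\chi(s)=L_{h'}(t-s)[\psi\{\check g(s)\}-\omega/f_{\check\beta}(s)]$.

The square bracket vanishes at $t$ and has Lipschitz constant $O_1(A)$ near $t$. So $\|\chi\|_V=O_1(A)$, and Lemma 4(b) gives $F\{u(\check T)\chi(\check T)\}=O_1(A^{1/2})$. This proves (A13).

The first part of (A14) follows from (A11). Indeed, near $t$ we have $|m/\check m-1|\lesssim\nu^{-1/3}$, and $\psi(\check g)f_{\check\beta}$ has Lipschitz constant $O_1(A)$.

For the second part, $L_{h'}(t-\cdot)/f_{\check\beta}$ is a mixture, with mass $O(1/h)$, of indicators of intervals of length $O(h)$. Apply (A6) for $u(\check T)$ to each interval.

To allow a random bandwidth, take $L(s)=-\{sK(s)\}'$. Then $h'\partial K_{h'}/\partial h'=L_{h'}$ and $\int L=0$. The expressions in (A13) and (A14) are linear in the kernel. Integrating the bounds for $L$ against $dh'/h'$ therefore shows that the bounds for $K$ hold with a supremum over $h'$ inside the expectation.

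In the same way, Lemma 1(b) controls $S_2\{K_{h'}(t-T)-FK_{h'}(t-T)\}-S_2(a_0)$. Its supremum absolute value over $|h'/h-1|\le z\le1/2$ has mean at most $Cz(A/h)^{1/2}$. Consequently,
$$U(b_{\hat h})/D(b_{\hat h})=(K_{\hat h}*u)(t)+\frac{2S_2(a_0)}{\iota(t)f_0(t)}+o_p\{(Ah)^{-1/2}\}.$$
Adding $(K_{\hat h}*\check g)(t)$ and averaging over the halves proves (ii).

*The joint limit.* By Lemma 1, $S(b_0)$ has covariance $\mathcal I$ and is uncorrelated with $S(a_0)$. Also, $E\{S(a_0)^2\}\sim\iota(t)f_0(t)R(K)/h$. If $Fa=0$, then
$$E\{G(q)S(a)\}=\sum_j\frac{n_jE\{W_jB_j(a)\}}{1-q^{n_j}}=0.$$
Lemma 2 applies to the coordinates of $\nu^{-1/2}b_0$ and to $(h/A)^{1/2}a_0$. Together with Lemma 3, it verifies Lyapunov's condition, and (iii) follows. $\square$

*Proof of Corollary 1.* We have $h_1/(\nu/2)^{-1/7}\to1$ in probability. So the uniform version of (A14) gives $2D(b_{h_1})/\{\iota(t)f_0(t)\}\to1$ in probability. By Lemma 4(b),
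$$|(K_{h_1}*u)''(t)|\lesssim\delta\nu^{-1/3+2/7}=o(\delta).$$
Since $(K_{h_1}*g)''(t)=g''(t)+o_p(\delta)$, it follows that $\hat h/h_0\to1$ in probability. Now apply Theorem 1 and expand $g_{\hat h}(t)$. $\square$

### A·5. *Proofs of Theorems 2 and 3*

*Proof of Theorem 2.* Choose vectors of polynomials $e_N$ such that $e_N(T)\to\pi'(T)E(X\mid T)$ in $L^2$. Let the convergence be so slow that $e_N$ and its first two derivatives are $O(\log\nu)$ on $[-1,1]$. Put
$$v=(\mathcal I^+)^{1/2}\theta_1,\qquad\beta_\theta=\frac{\beta_0+v}{\|\beta_0+v\|},\qquad g_\theta=g+\delta v^{\rm T}e_N+\frac{\theta_2\sigma hK_h(t-\cdot)}{R(K)}+c_\theta .$$
The constant $c_\theta$ is chosen so that $m_\theta(x)=g_\theta(\beta_\theta^{\rm T}x)$ has mean $q$.

Uniformly for bounded $\theta$, we have $\|m_\theta-m\|_\infty=o(\delta)$ and
$$\|m_\theta-m-v^{\rm T}b_0-\theta_2\sigma ha_0/R(K)\|_2=o(A^{-1/2}).$$
Also, $c_\theta=O(A^{-1/2}\log\nu+\sigma h)=o(\sigma)$. Hence
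$$\mathcal I^{1/2}(\beta_\theta-\beta_0)=\theta_1+o(1),\qquad\{(K_h*g_\theta)(t)-g_h(t)\}/\sigma=\theta_2+o(1).$$

By Lemmas 1 and 2, the log likelihood ratio along any bounded sequence of values of $\theta$ is $\theta^{\rm T}\mathcal Z_N-\|\theta\|^2/2+o_p(1)$, where
$$\mathcal Z_N=\left[(\mathcal I^+)^{1/2}S(b_0),\ \frac{S(a_0)}{\sigma\iota(t)f_0(t)}\right]$$
converges in distribution to $\mathcal Z$.

The local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) applies to such an expansion. It states that, when the normalised parameter converges to $\theta$, the local minimax risk is at least $E\ell(\mathcal Z)$. This is the required lower bound.

By Theorem 1, the normalised errors of our estimators under $\theta=0$ equal $\mathcal Z_N+o_p(1)$. Le Cam's third lemma then shows that their errors about the local parameters converge to $\mathcal Z$ along every convergent sequence of values of $\theta$. This gives equality. The argument with $\theta_2=0$ does not use (C5). $\square$

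*Proof of Theorem 3.* Take $\beta_1\ne\beta_0$ close to $\beta_0$. Let $\pi_1$ be $\pi$ plus the constant that makes $E\{\pi_1(\beta_1^{\rm T}X)\}=1$. Then (C1)–(C3) hold for this pair. The resulting change $a$ in $m$ satisfies $Fa=0$ and $\|a\|_\infty\le C\delta\|\beta_1-\beta_0\|$.

Along the path $m+za$, the Fisher information from group $j$ is at most $Cn_jw_j\|a\|_2^2$, by the weighting argument in the proof of Lemma 2. Integrate along the path and sum over the groups. The squared Hellinger distance between the two laws of the data is then at most $C\nu\|\beta_1-\beta_0\|^2$.

If $\nu$ is bounded along a subsequence, a fixed $\beta_1$ close enough to $\beta_0$ keeps the total variation distance below $1/2$ along it. This rules out consistency.

It remains to consider the case where $\nu\to\infty$ but $n_*^2/M$ does not tend to zero. This cannot happen if $n_*\delta=O(1)$, because $M\ge\nu/\delta^2$. If the group sizes are comparable, then $\sum_jw_j\le C$ along a subsequence. Along it, $\sum_jq^{n_j}\le C$ and $1-q^{n_j}\ge c$.

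Let $\tilde W_j$ be the version of $W_j$ under $(\beta_1,\pi_1)$. The Hellinger affinity for group $j$ is at least
$$E\{\min(1-W_j,1-\tilde W_j)\}\ge\max\{1-2q^{n_j},\ c(1-q^{n_j})\}.$$
Only boundedly many groups have $q^{n_j}>1/4$. For the others, $1-2q^{n_j}\ge\exp(-4q^{n_j})$. The product of the affinities is therefore bounded away from zero, which again rules out consistency. $\square$

## References

Boucheron, S., Bousquet, O. & Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.* **9**, 323–375.

Delaigle, A. & Hall, P. (2012). Nonparametric regression with homogeneous group testing data. *Ann. Statist.* **40**, 131–158.

Delaigle, A., Hall, P. & Wishart, J. R. (2014). New approaches to nonparametric and semiparametric regression for univariate and multivariate group testing data. *Biometrika* **101**, 567–585.

Delaigle, A. & Meister, A. (2011). Nonparametric regression analysis for group testing data. *J. Amer. Statist. Assoc.* **106**, 640–650.

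Dorfman, R. (1943). The detection of defective members of large populations. *Ann. Math. Statist.* **14**, 436–440.

Grasmair, M., Li, H. & Munk, A. (2018). Variational multiscale nonparametric regression: smooth functions. *Ann. Inst. H. Poincaré Probab. Statist.* **54**, 1058–1097.

Horowitz, J. L. & Mammen, E. (2004). Nonparametric estimation of an additive model with a link function. *Ann. Statist.* **32**, 2412–2443.

Klein, R. W. & Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. *Econometrica* **61**, 387–421.

Nemirovskii, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* **23**, 1–11.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**, 1139–1151.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

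Vansteelandt, S., Goetghebeur, E. & Verstraeten, T. (2000). Regression models for disease prevalence with diagnostic tests on pools of serum samples. *Biometrics* **56**, 1126–1133.

Wang, D., McMahan, C. S., Gallagher, C. M. & Kulasekera, K. B. (2014). Semiparametric group testing regression models. *Biometrika* **101**, 587–598.

Wang, D., Zhou, H. & Kulasekera, K. B. (2013). A semi-local likelihood regression estimator of the proportion based on group testing data. *J. Nonparametr. Stat.* **25**, 209–221.

Xie, M. (2001). Regression analysis of group testing samples. *Stat. Med.* **20**, 1957–1969.
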